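\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{On the number of directions needed in a Hessian-free inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on $\R^d$ has an $L$-Lipschitz continuous Hessian exactly when its gradient satisfies a Jensen-type inequality in which no Hessian appears.
In this paper, we ask along how many directions this inequality has to be checked.
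Twice differentiability requires $d$ directions, while Lipschitz continuity of the Hessian requires exactly $\lceil (d+1)(d+2)/6\rceil$, except that $8$ are needed when $d=5$.
We show that $(1/6+\eps)d^2$ directions already give a Lipschitz constant $O_\eps(dL)$.
To obtain the constant $KL$ for a fixed $K>1$, exponentially many directions are necessary, and we find the exact exponent. Its formula changes at $K=9$.
We also characterize, in every Banach space, the sets of directions that force twice differentiability.
\end{abstract}

\section{Introduction}

First-order methods for nonconvex minimization can be accelerated when the Hessian is Lipschitz continuous, even though they never evaluate it \cite{CDHS}.
In their analysis of one such method, Marumo and Takeda \cite{MT} derived from this assumption an inequality involving only gradients.
Bo\c{t}, Dao, Liu, Louren\c{c}o and Marumo \cite{BDLLM} then proved that the inequality also implies the assumption.

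\begin{theorem}[{\cite[Lemma 3.1]{MT}, \cite[Corollary 1]{BDLLM}}]\label{thm:known}
Let $f\colon\R^d\to\R$ be continuously differentiable, let $F=\nabla f$ and let $L>0$.
Then $f$ is twice differentiable with $L$-Lipschitz continuous Hessian if and only if
\begin{equation}\label{eq:HF}
\norm*{F\Big(\sum_{i=1}^n\lambda_ix_i\Big)-\sum_{i=1}^n\lambda_iF(x_i)}
\le\frac L2\sum_{1\le i<j\le n}\lambda_i\lambda_j\norm{x_i-x_j}^2
\end{equation}
for all points $x_1,\dots,x_n$ and all weights $\lambda_1,\dots,\lambda_n\ge0$ with sum $1$.
\end{theorem}

The proof of the converse in \cite{BDLLM} uses \eqref{eq:HF} only for $n=2$, that is, on segments. It does, however, use segments of every direction.
Given a nonempty set $V$ of unit vectors, we say that a map $F$ \emph{satisfies \eqref{eq:HF} along $V$} if the inequality holds whenever $x_1,\dots,x_n$ lie on a common line $x+\R v$ with $v\in V$.
This suggests the following question.
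\begin{quote}
Along how many directions must $\nabla f$ satisfy \eqref{eq:HF} for the Hessian to exist? How many make it Lipschitz continuous, and with which constant?
\end{quote}
The three parts of the question have answers of three different orders: linear, quadratic and exponential in $d$.

Let $N(d)$ be the least size of a set $V\subset\R^d$ such that every $C^1$ function whose gradient satisfies \eqref{eq:HF} along $V$ has a Lipschitz continuous Hessian.
For $K>1$, let $N(d,K)$ be the least size for which the Hessian is always $KL$-Lipschitz continuous. We call $K$ the \emph{loss}.
Define an increasing bijection $\varphi$ of $[0,1]$, and a number $s_K\in(0,1)$, by
\begin{equation}\label{eq:phi}
\varphi(s)\coloneqq
\begin{cases}
\dfrac{s}{2-3s}, & 0\le s\le 1/6,\\[2ex]
\dfrac{2s^{3/2}}{\sqrt{1+3s}}, & 1/6\le s\le1,
\end{cases}
\qquad\qquad \varphi(s_K)=\frac1K .
\end{equation}
Thus $s_K=2/(K+3)$ if $K\ge9$, and $s_K$ is the positive root of $4K^2s^3=1+3s$ if $K\le 9$.

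\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}[$(i)$]
\item We have $N(d)=\lceil (d+1)(d+2)/6\rceil$ if $d\ne5$, and $N(5)=8$.
\item For each $\eps>0$ there is $C_\eps$ such that, for all sufficiently large $d$,
\[
N(d,C_\eps d)\le\Big(\frac16+\eps\Big)d^2 .
\]
If $d=2^n-1$ with $n\ge3$, an explicit set gives $N(d,9d)\le d(d+5)/6$.
\item There is an absolute constant $C$ such that, for every $K>1$,
\[
(1-s_K)^{-(d-1)/2}\le N(d,K)\le Cd^8(1-s_K)^{-(d+5)/2}.
\]
In particular, $\lim_{d\to\infty}N(d,K)^{1/d}=(1-s_K)^{-1/2}$ for each fixed $K$.
\end{enumerate}
\end{theorem}

Part $(iii)$ can also be read as a statement about the best loss for a given number of directions.

\begin{corollary}\label{cor}
For $d,m\ge2$, let $K(d,m)\coloneqq\inf\{K>1\mid N(d,K)\le m\}$. Then $K(d,m)\ge(d-1)/(2\log m)$.
If $d\to\infty$ in such a way that $\log m/\log d\to\infty$ and $\log m/d\to0$, then
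\[
K(d,m)=(1+o(1))\frac{d}{\log m}.
\]
\end{corollary}

The existence of the Hessian can be settled in any real Banach space $X$.
We call a set $V$ of unit vectors of $X$ \emph{norming} if
\[
\rho\coloneqq\inf_{\xi\in X^*,\ \norm{\xi}=1}\ \sup_{v\in V}\abs{\xi(v)}>0 .
\]
In $\R^d$, this just means that $V$ spans, so $d$ directions are necessary and sufficient.

\begin{theorem}\label{thm:diff}
Let $V$ be a nonempty set of unit vectors in a real Banach space $X$ and let $L>0$. Then the following are equivalent:
\begin{enumerate}[$(i)$]
\item $V$ is norming.
\item For every real Banach space $Y$, every continuous $F\colon X\to Y$ satisfying \eqref{eq:HF} along $V$ is Fr\'echet differentiable, and each point has a neighborhood on which
$\norm{F'(x)-F'(y)}\le C\norm{x-y}\log(1/\norm{x-y})$ for some $C$ and all $x\neq y$.
\item Every $C^1$ function $f\colon X\to\R$ whose derivative $f'\colon X\to X^*$ satisfies \eqref{eq:HF} along $V$ is twice Fr\'echet differentiable.
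\end{enumerate}
\end{theorem}

Two cases of Theorem~\ref{thm:diff} are classical. In finite dimensions it belongs to the theory of separate smoothness going back to Bernstein, see \cite{Kr}, and for the whole sphere it is a converse Taylor theorem, see \cite[Chapter~1]{HJ}.

We prove Theorem~\ref{thm:main} by reducing it to a problem about cubic forms.
This reduction adapts a principle of de Leeuw and Mirkil \cite{dLM} (see also Boman \cite{Bo}): uniform bounds on some derivatives control another derivative of the same order only through linear relations between their symbols.
Part $(i)$ then follows from the Alexander--Hirschowitz theorem \cite{AH}, which is also the source of the exception $d=5$.
That theorem gives no bound on the loss. Part $(ii)$ is a quantitative version of its cubic case, with asymptotically the same number of points.
As for $(iii)$, coverings of the sphere of polynomial size are known to approximate tensor norms within a factor $O(\sqrt{d/\log d})$ for each discretized argument, see \cite{HHJL} and the references therein. This is consistent with the order of magnitude in Corollary~\ref{cor}.
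To our knowledge, neither $(ii)$ nor the exact exponent in $(iii)$ has appeared before.

\section{Proofs of the Theorems}

We write $\partial_vF$ for the directional derivative and $\Delta_hF(x)\coloneqq F(x+h)-F(x)$. We begin with what \eqref{eq:HF} says on a single line.

\begin{lemma}\label{lem:line}
Let $F\colon X\to Y$ be a map between real Banach spaces. If $F$ satisfies \eqref{eq:HF} along $V$, then $\partial_vF$ exists everywhere for $v\in V$, and for all $x\in X$ and $t\in\R$,
\begin{equation}\label{eq:line}
\norm{\Delta_{tv}F(x)-t\,\partial_vF(x)}\le\frac L2t^2,
\qquad
\norm{\Delta_{tv}^2F(x)}\le Lt^2 .
\end{equation}
Conversely, if $t\mapsto F(x+tv)$ has an $L$-Lipschitz continuous derivative for all $x\in X$ and $v\in V$, then $F$ satisfies \eqref{eq:HF} along $V$.
\end{lemma}

\begin{proof}
Let $g(t)=F(x+tv)$. The case $n=2$ of \eqref{eq:HF} says that all second divided differences of $g$ at distinct points have norm at most $L/2$.
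This gives the second estimate. It also shows that $(g(t)-g(0))/t$ is $L/2$-Lipschitz on $\R\setminus\{0\}$, so this quotient has a limit at $0$ and the first estimate holds.
For the converse, expand $g$ to first order at $\bar t=\sum_i\lambda_it_i$ and use $\sum_i\lambda_i(t_i-\bar t)^2=\sum_{i<j}\lambda_i\lambda_j(t_i-t_j)^2$.
\end{proof}

\subsection{Reduction to cubic forms}

For a symmetric trilinear form $T$ on $\R^d$, let $\norm{T}$ be the maximum of $T(x,y,z)$ over unit vectors $x,y,z$.
By a theorem of Banach \cite{Ba}, this maximum is attained with $x=y=z$.
We regard $T(v,v,\cdot)$ as a vector of $\R^d$, namely one third of the gradient of the cubic form $T(x,x,x)$ at $v$, and define
\[
\kappa(V)\coloneqq\sup_{T\ne0}\frac{\norm{T}}{\sup_{v\in V}\norm{T(v,v,\cdot)}}\in[1,\infty].
\]
Since the space of forms is finite-dimensional, $\kappa(V)=\infty$ if and only if some nonzero cubic form has zero gradient at every point of $V$.

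\begin{lemma}\label{lem:reduction}
Let $V$ be a nonempty set of unit vectors of $\R^d$ and let $L>0$.
\begin{enumerate}[$(i)$]
\item If $\kappa(V)<\infty$, then every $C^1$ function whose gradient satisfies \eqref{eq:HF} along $V$ has a $\kappa(V)L$-Lipschitz continuous Hessian, and this constant cannot be lowered.
\item If $\kappa(V)=\infty$, then there is a compactly supported $C^2$ function whose gradient satisfies \eqref{eq:HF} along $V$ and whose Hessian is not Lipschitz continuous near $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $f_\eps$ be the convolution of $f$ with a standard mollifier. Its gradient also satisfies \eqref{eq:HF} along $V$, so \eqref{eq:line} gives $\norm{D^3f_\eps(x)(v,v,\cdot)}\le L$ for $v\in V$.
Hence $\norm{D^3f_\eps(x)}\le\kappa(V)L$ for all $x$.
By Theorem~\ref{thm:known}, $\nabla f_\eps$ satisfies \eqref{eq:HF} for arbitrary points, with constant $\kappa(V)L$.
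We let $\eps\to0$ and apply the other implication of Theorem~\ref{thm:known} to $f$.

For sharpness, take $f(x)=T(x,x,x)/6$. Its gradient satisfies \eqref{eq:HF} along $V$ with constant $\sup_{v\in V}\norm{T(v,v,\cdot)}$, and the least Lipschitz constant of its Hessian is $\norm{T}$.

$(ii)$ Choose $T\neq0$ with $T(v,v,\cdot)=0$ for all $v\in V$, and a smooth compactly supported function $\chi$ equal to $1$ near $0$. Put
\[
f(x)\coloneqq\chi(x)\,T(x,x,x)\log\norm{x},\qquad f(0)\coloneqq0 .
\]
Then $f$ is $C^2$ and is smooth away from $0$. Near $0$, the difference $D^3f(x)-6T\log\norm{x}$ is homogeneous of degree zero, hence bounded.
So $D^3f$ is unbounded near $0$, whereas $D^3f(x)(v,v,\cdot)$ is bounded uniformly in $x\ne0$ and $v\in V$.
It follows that the $C^1$ maps $t\mapsto\nabla f(x+tv)$ have uniformly Lipschitz derivatives, including on lines through the origin.
By Lemma~\ref{lem:line}, a positive multiple of $f$ has the required properties.
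\end{proof}

Consequently, $N(d)$ is the least size of a set with $\kappa(V)<\infty$, and $N(d,K)$ is the least size of a set with $\kappa(V)\le K$.
The first number is determined by the following result, in which ``general'' means belonging to a suitable nonempty Zariski open set.

\begin{theorem}[The cubic case of the Alexander--Hirschowitz theorem \cite{AH}, {\cite[Theorem~1.1]{BO}}]\label{thm:AH}
For general $v_1,\dots,v_m\in\C^d$, the space of cubic forms whose gradient vanishes at every $v_i$ has dimension $\max\{0,\binom{d+2}{3}-md\}$, unless $(d,m)=(5,7)$. In that case the space is nonzero.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$]
The vanishing conditions form a linear system whose coefficients are polynomials in the $v_i$.
Its rank is maximal on a nonempty Zariski open set, which contains tuples of nonzero real vectors.
At a real tuple, the ranks over $\R$ and $\C$ agree, and normalizing the vectors does not change them.
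Therefore some real $m$-tuple has $\kappa<\infty$ if and only if the space in Theorem~\ref{thm:AH} is zero, that is, if and only if $m\ge(d+1)(d+2)/6$ and $(d,m)\ne(5,7)$.
\end{proof}

\subsection{Nearly minimal sets with linear loss}

We write $T_{ijl}\coloneqq T(e_i,e_j,e_l)$. Both constructions below use the bound
\begin{equation}\label{eq:frob}
\norm{T}^2\le\norm{T}_{\mathrm F}^2\coloneqq\sum_{i,j,l}T_{ijl}^2 .
\end{equation}
The idea is to choose sparse directions so that recovering $T$ from the vectors $T(v,v,\cdot)$ splits into systems of bounded size.
We start with the explicit construction.

\begin{lemma}\label{lem:fano}
Let $d=2^n-1$ with $n\ge3$, and index the coordinates of $\R^d$ by the nonzero elements of $\mathbb F_2^n$. Let $V$ consist of the vectors $e_i$ and the vectors $(e_i+e_j+e_l)/\sqrt3$ with $i+j+l=0$.
Then $\abs{V}=d(d+5)/6$ and $\kappa(V)\le9d$.
\end{lemma}

\begin{proof}
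The indices are the points of a binary projective space, and the sets $\{i,j,l\}$ with $i+j+l=0$ are its $d(d-1)/6$ lines. This gives the size of $V$.

Suppose that $\norm{T(v,v,\cdot)}\le1$ for all $v\in V$. For a line $\ell=\{i,j,l\}$ with corresponding direction $v$, put
\[
w_\ell\coloneqq T(e_i,e_j,\cdot)+T(e_i,e_l,\cdot)+T(e_j,e_l,\cdot)
=\frac32T(v,v,\cdot)-\frac12\sum_{p\in\ell}T(e_p,e_p,\cdot).
\]
Then $\norm{w_\ell}\le3$.
The entries with a repeated index contribute at most $3\sum_i\norm{T(e_i,e_i,\cdot)}^2\le3d$ to \eqref{eq:frob}.
For a line $\ell=\{i,j,l\}$, we have $T_{ijl}=\inner{w_\ell}{e_i}-T_{iij}-T_{iil}$, so $\abs{T_{ijl}}\le5$. These entries contribute at most $25d(d-1)$.

It remains to consider the \emph{triangles}, i.e., the three-point sets that are not lines. We write $T_\tau$ for the entry of a triangle $\tau$.
Fix a plane $\Pi$. It has $7$ points, $28$ triangles, and $28$ pairs $(\ell,p)$ formed by a line and a point outside it.
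Since any two lines of $\Pi$ meet, $\sigma=\Pi\setminus(\ell\cup\{p\})$ is a triangle.
Since four points contain at most one line, $(\ell,p)\mapsto\sigma$ is injective, hence bijective. Moreover,
\[
\inner{w_\ell}{e_p}=\sum_{\tau\subset\Pi,\ \tau\cap\sigma=\emptyset}T_\tau ,
\]
where the sum is over triangles.
The graph on the triangles of $\Pi$ in which disjoint triangles are adjacent is the Coxeter graph, whose eigenvalues are $3$, $2$, $-1$ and $-1\pm\sqrt2$ \cite[Section~12.3]{BCN}.
The inverse of its adjacency matrix thus has norm $\sqrt2+1<\sqrt6$, and
\[
\sum_{\tau\subset\Pi}T_\tau^2\le6\sum_{\ell\subset\Pi}\ \sum_{p\in\Pi\setminus\ell}\inner{w_\ell}{e_p}^2 .
\]
Each triangle and each pair $(\ell,p)$ lies in exactly one plane. Summing over the planes gives $\sum_\tau T_\tau^2\le6\sum_\ell\norm{w_\ell}^2\le9d(d-1)$.
Each triangle has six orderings, so altogether $\norm{T}_{\mathrm F}^2\le3d+(25+54)d(d-1)\le81d^2$.
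\end{proof}

In an arbitrary dimension, we replace the Coxeter graph by a system obtained from the following result.

\begin{theorem}[Lickteig \cite{Li}]\label{thm:Li}
Let $k\ge4$ and $R=\lceil k^3/(3k-2)\rceil$. Then the tensors of the form $\sum_{i=1}^Rx_i\otimes y_i\otimes z_i$ are Zariski dense in $\C^k\otimes\C^k\otimes\C^k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(ii)$]
The second assertion is Lemma~\ref{lem:fano}. For the first, fix $k\ge4$ and $r\ge3$ so large that, with $R$ as in Theorem~\ref{thm:Li},
\begin{equation}\label{eq:kr}
\frac1{2r}+\frac{R}{2k^2}<\frac16+\eps .
\end{equation}
We proceed in four steps.

\paragraph{(1) Choosing the small systems.}
We claim that there are unit vectors $a_i^{\alpha\beta},b_i^{\alpha\beta}\in\R^k$, for $1\le\alpha<\beta\le r$ and $1\le i\le R$, and a constant $C_0$ such that
\begin{equation}\label{eq:local}
\norm{S}_{\mathrm F}^2\le C_0\sum_{i=1}^R\Big(
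\norm{S(a_i^{\alpha\beta},b_i^{\alpha\beta},\cdot)}^2
+\norm{S(a_i^{\alpha\gamma},\cdot,b_i^{\alpha\gamma})}^2
+\norm{S(\cdot,a_i^{\beta\gamma},b_i^{\beta\gamma})}^2\Big)
\end{equation}
for all $\alpha<\beta<\gamma$ and all trilinear forms $S$ on $\R^k$, symmetric or not.

By Theorem~\ref{thm:Li}, the differential of $(x_i,y_i,z_i)_i\mapsto\sum_ix_i\otimes y_i\otimes z_i$ is onto on a nonempty Zariski open set, hence at some real point.
At such a point, the equations
\[
S(x_i,y_i,\cdot)=S(x_i,\cdot,z_i)=S(\cdot,y_i,z_i)=0\qquad(1\le i\le R)
\]
force $S=0$, because they say that $S$ annihilates the image of the differential.
So, for a fixed triple $\alpha<\beta<\gamma$, some choice of the vectors makes the sum in \eqref{eq:local} positive for all $S\neq0$.
This is a rank condition and is therefore Zariski open.
Finitely many nonempty Zariski open conditions can be met simultaneously by nonzero real vectors.
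We normalize these vectors and obtain $C_0$ from the equivalence of norms. Note that $C_0$ does not depend on $d$.

\paragraph{(2) Constructing the directions.}
Suppose first that $kr$ divides $d$. Split the coordinates into $r$ \emph{colors} of equal size, and split each color into \emph{blocks} of $k$ coordinates. We identify each block with $\R^k$. Let $V$ consist of
\begin{itemize}
\item the vectors $e_i$, and the vectors $(e_i+e_j)/\sqrt2$ for distinct $i,j$ of the same color;
\item the \emph{mixed} vectors $(a+b)/\sqrt2$, for every two blocks $E,E'$ of colors $\alpha<\beta$ and every $i\le R$, where $a$ is the copy of $a_i^{\alpha\beta}$ in $E$ and $b$ is the copy of $b_i^{\alpha\beta}$ in $E'$.
\end{itemize}
There are at most $Rd^2/(2k^2)$ mixed vectors, counted with multiplicity, and so
\begin{equation}\label{eq:count}
\abs{V}\le\Big(\frac1{2r}+\frac R{2k^2}\Big)d^2+\frac d2 .
\end{equation}

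\paragraph{(3) Bounding the loss.}
Suppose that $\norm{T(v,v,\cdot)}\le1$ for all $v\in V$.
By polarization, $\norm{T(e_i,e_j,\cdot)}\le2$ whenever $i$ and $j$ have the same color.
Hence the entries having two indices of the same color contribute at most $12d^2$ to \eqref{eq:frob}.
We also get $\norm{T(a,a,\cdot)}\le2k$ for every unit vector $a$ in a block.
Polarizing again, we find that
\begin{equation}\label{eq:mixed}
\norm{T(a,b,\cdot)}\le1+2k\quad\text{for every mixed vector }(a+b)/\sqrt2 .
\end{equation}
Now apply \eqref{eq:local} to the restriction of $T$ to each triple of blocks of colors $\alpha<\beta<\gamma$.
Each term on the right-hand side is the squared norm of the projection of some $T(a,b,\cdot)$ onto the remaining block.
Each pair formed by a mixed vector and a remaining block occurs at most once, and the blocks are orthogonal.
Summing over all triples and using \eqref{eq:mixed}, we obtain
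\[
\norm{T}_{\mathrm F}^2\le12d^2+6C_0(1+2k)^2\frac{R}{2k^2}\,d^2 .
\]
Thus $\kappa(V)\le C_1d$, where $C_1$ depends only on $\eps$.

\paragraph{(4) Removing the divisibility assumption.}
Let $d'$ be the least multiple of $kr$ with $d'\ge d$, and let $V'\subset\R^{d'}$ be the set constructed above.
Let $P\colon\R^{d'}\to\R^d$ be the coordinate projection and let $V$ consist of the normalized nonzero vectors in $PV'$.
For a form $T$ on $\R^d$, the form $\widetilde T=T(P\cdot,P\cdot,P\cdot)$ has the same norm, and $\norm{\widetilde T(v,v,\cdot)}=\norm{T(Pv,Pv,\cdot)}$.
Since $\norm{Pv}\le1$, this gives $\kappa(V)\le\kappa(V')\le C_1d'$.
As $d'<d+kr$, the assertion follows from \eqref{eq:kr} and \eqref{eq:count}.
\end{proof}

\subsection{The exponent for a prescribed loss}

The extremal forms turn out to be rotationally symmetric.
Given a unit vector $u$, let $P$ now denote the orthogonal projection onto $u^\perp$. For $\lambda\in\R$, define the symmetric trilinear form $T_{u,\lambda}$ by
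\[
T_{u,\lambda}(x,x,x)=\inner ux^3-3\lambda\inner ux\norm{Px}^2 .
\]
If $v$ is a unit vector and $t=\inner uv^2$, then $T_{u,\lambda}(v,v,\cdot)=(t-\lambda(1-t))u-2\lambda\inner uvPv$. Hence
\begin{equation}\label{eq:q}
\norm{T_{u,\lambda}(v,v,\cdot)}^2=q_\lambda(t)\coloneqq\lambda^2-2\lambda(1-\lambda)t+(1-\lambda)(1+3\lambda)t^2 .
\end{equation}
The function $\varphi$ arises from optimizing over $\lambda$.

\begin{lemma}\label{lem:minimax}
Let $0<s<1$. For every $\lambda\in\R$, we have $\max\{q_\lambda(0),q_\lambda(s)\}\ge\varphi(s)^2$. For some $\lambda$, we have $q_\lambda\le\varphi(s)^2$ on all of $[0,s]$.
\end{lemma}

\begin{proof}
Put $\lambda_1=s/(1+3s)$. Direct computation gives $q_\lambda(0)=\lambda^2$ and
\begin{align}
q_\lambda(s)&=\frac{4s^3}{1+3s}+(1-s)(1+3s)(\lambda-\lambda_1)^2,\label{eq:q1}\\
q_\lambda(s)-q_\lambda(0)&=s(1-\lambda)\big(s-\lambda(2-3s)\big).\label{eq:q2}
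\end{align}
If $s\ge1/6$, then \eqref{eq:q1} gives $q_\lambda(s)\ge\varphi(s)^2$, with equality at $\lambda_1$. Also $q_{\lambda_1}(0)\le\varphi(s)^2$, because $4s(1+3s)\ge1$.

If $s\le1/6$, put $\lambda_0=s/(2-3s)=\varphi(s)$, so that $0<\lambda_0\le\lambda_1$.
By \eqref{eq:q2}, $q_{\lambda_0}(s)=q_{\lambda_0}(0)=\varphi(s)^2$.
Increasing $\lambda$ from $\lambda_0$ increases $q_\lambda(0)$, while decreasing it increases $q_\lambda(s)$ by \eqref{eq:q1}.

In both cases the optimal $\lambda$ lies in $[0,1]$, so $q_\lambda$ is convex in $t$ and its maximum on $[0,s]$ is attained at an endpoint.
\end{proof}

We record two more facts. First, $\varphi(s)/s$ increases from $1/2$ to $1$ on $(0,1]$. Therefore
\begin{equation}\label{eq:phifacts}
\frac1K\le s_K\le\frac2K,\qquad \varphi(s)-\varphi(s')\ge\frac{s-s'}2\quad(0<s'\le s\le1).
\end{equation}
Second, if $v$ is uniform on the unit sphere of $\R^d$, then $t=\inner uv^2$ has density
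\begin{equation}\label{eq:beta}
c_d\,t^{-1/2}(1-t)^{(d-3)/2}\quad(0<t<1),\qquad c_d=\frac1{B\big(\frac12,\frac{d-1}2\big)}\ge\frac1\pi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}$(iii)$]
We prove the lower bound first, and then the upper bound in two steps.

\paragraph{(1) The lower bound.}
Let $V$ be finite with $\kappa(V)\le K$. Suppose that some unit vector $u$ satisfies $\inner uv^2<s_K$ for all $v\in V$.
Choose $s\in(0,s_K)$ with $\inner uv^2\le s$ on $V$.
By \eqref{eq:q} and Lemma~\ref{lem:minimax}, some $\lambda$ gives $\norm{T_{u,\lambda}(v,v,\cdot)}\le\varphi(s)<1/K$ on $V$.
This contradicts $\kappa(V)\le K$, since $\norm{T_{u,\lambda}}\ge1$.

Hence the sets $\{u\mid\inner uv^2\ge s_K\}$, $v\in V$, cover the sphere.
Put $b=1-s_K$. Substituting $1-t=bz$ in \eqref{eq:beta}, we see that each of these sets has normalized measure
\[
b^{(d-1)/2}\,c_d\int_0^1z^{(d-3)/2}(1-bz)^{-1/2}\,dz\le b^{(d-1)/2}.
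\]
Thus $\abs{V}\ge(1-s_K)^{-(d-1)/2}$.

\paragraph{(2) Detecting one form with a random direction.}
Assume that $1<K\le d$, and put
\[
s\coloneqq s_K+\frac{1-s_K}{d},\qquad\delta\coloneqq\frac{1-s_K}{3d^2}.
\]
By \eqref{eq:phifacts}, $\varphi(s)\ge1/K+(1-s_K)/(2d)$, and so $\varphi(s)^2\ge K^{-2}+3\delta$.

Fix $T$ with $\norm{T}=1$ and let $g_T(v)\coloneqq\norm{T(v,v,\cdot)}^2$, which lies in $[0,1]$ for unit $v$.
By Banach's theorem there is a unit vector $u$ with $T(u,u,u)=1$.
Let $Q$ be uniformly distributed in the group of orthogonal maps fixing $u$, and set $\bar T\coloneqq\mathbb E\,T(Q\cdot,Q\cdot,Q\cdot)$.
A cubic form invariant under this group is a linear combination of $\inner ux^3$ and $\inner ux\norm{Px}^2$. Hence $\bar T=T_{u,\lambda}$ for some $\lambda$.
We have $\abs{\lambda}\le1$, since $\norm{\bar T}\le1$ and $\bar T(u,w,w)=-\lambda$ for unit vectors $w\perp u$.
For every unit vector $v$ with $\inner uv^2=t$,
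\begin{alignat*}{2}
\mathbb E\,g_T(Qv)&=\mathbb E\norm{T(Qv,Qv,Q\cdot)}^2&\qquad&\text{(as $Q$ is orthogonal)}\\
&\ge\norm{\bar T(v,v,\cdot)}^2&&\text{(by Jensen's inequality)}\\
&=q_\lambda(t).&&\text{(by \eqref{eq:q})}
\end{alignat*}
Since $g_T$ is even, this says that, for $v$ uniform on the sphere, the conditional mean of $g_T(v)$ given $\inner uv^2=t$ is at least $q_\lambda(t)$.

By Lemma~\ref{lem:minimax}, $q_\lambda\ge K^{-2}+3\delta$ at $0$ or at $s$.
Moreover, $\abs{q_\lambda'}\le12$ on $[0,1]$ and $\delta<s$.
So there is an interval $I\subset[0,s]$ of length $\delta/12$ on which $q_\lambda\ge K^{-2}+2\delta$.
For $t\in I$, the conditional probability that $g_T(v)\ge K^{-2}+\delta$ is then at least $\delta$, because $g_T\le1$.
On $I$, the density \eqref{eq:beta} is at least
\[
\frac1\pi(1-s)^{(d-1)/2}
=\frac1\pi\Big(1-\frac1d\Big)^{(d-1)/2}(1-s_K)^{(d-1)/2}
\ge\frac{(1-s_K)^{(d-1)/2}}{\pi\sqrt e}.
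\]
Since $12\pi\sqrt e<64$, we conclude that
\begin{equation}\label{eq:detect}
\mathbb P\big(g_T(v)\ge K^{-2}+\delta\big)\ge\eta\coloneqq\frac{\delta^2}{64}(1-s_K)^{(d-1)/2}.
\end{equation}

\paragraph{(3) Detecting all forms.}
The space of forms has dimension at most $d^3$. By the usual volume estimate, its unit sphere for $\norm{\cdot}$ has a $\delta/2$-net of size at most $(5/\delta)^{d^3}$.
Draw $m\coloneqq\lfloor\eta^{-1}d^3\log(5/\delta)\rfloor+1$ independent uniform directions.
Since $(5/\delta)^{d^3}e^{-\eta m}<1$, inequality \eqref{eq:detect} shows that for some outcome $V$, every $T'$ in the net satisfies $\max_Vg_{T'}\ge K^{-2}+\delta$.
For forms of norm one we have $\abs{g_T-g_{T'}}\le2\norm{T-T'}$. Therefore $\max_Vg_T\ge K^{-2}$ whenever $\norm{T}=1$, which means that $\kappa(V)\le K$.
Finally, $\log(5/\delta)=O(d/(1-s_K))$, and hence
\[
N(d,K)\le m=O\big(d^8(1-s_K)^{-(d+5)/2}\big).
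\]
If $K>d$, then $N(d,K)\le N(d,d)=O(d^8)$, because $s_d\le\min\{2/d,s_2\}$ and $s_2<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $N(d,K)\le m$, then Theorem~\ref{thm:main}$(iii)$ and \eqref{eq:phifacts} give $\log m\ge(d-1)s_K/2\ge(d-1)/(2K)$.
If $d,K\to\infty$, then $s_K=2/(K+3)$ and the same theorem gives
\[
\log N(d,K)=(1+o(1))\frac dK+O(\log d).
\]
The second assertion follows by taking $K=(1\pm\eps)d/\log m$.
\end{proof}

\subsection{Differentiability in Banach spaces}

If $V$ is norming, the Hahn--Banach theorem shows that the closed convex hull of $V\cup(-V)$ contains the ball of radius $\rho$ about $0$.
In particular, the span of $V$ is dense, and every bounded linear operator $A$ on $X$ satisfies
\begin{equation}\label{eq:norming}
\norm{A}\le\rho^{-1}\sup_{v\in V}\norm{Av}.
\end{equation}
We need a nonlinear version of this bound.

\begin{lemma}\label{lem:chain}
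Let $V$ be norming, let $B\subset X$ be an open ball and let $G\colon B\to Y$ be continuous. If $\partial_vG$ exists and $\norm{\partial_vG}\le M$ on $B$ for all $v\in V$, then $G$ is $M/\rho$-Lipschitz continuous on $B$.
\end{lemma}

\begin{proof}
Let $x,y\in B$. By subdividing the segment between them, we may assume that the closed ball of radius $\norm{y-x}/\rho$ about $x$ lies in $B$.
The vector $y-x$ is a limit of finite sums $h=\sum_jc_jv_j$ with $v_j\in V$ and $\sum_j\abs{c_j}\le\norm{y-x}/\rho$.
The polygonal path from $x$ with steps $c_jv_j$ stays in $B$, so $\norm{G(x+h)-G(x)}\le M\norm{y-x}/\rho$. We conclude by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
The implication $(ii)\Rightarrow(iii)$ is the case $Y=X^*$. We prove $(i)\Rightarrow(ii)$ in the first two steps and $(iii)\Rightarrow(i)$ in the third.

\paragraph{(1) Continuity of the directional derivatives.}
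Fix $x_0\in X$, and choose $r\in(0,1/2]$ and $M$ such that $\norm{F}\le M$ on the open ball $B(x_0,3r)$. Let $B=B(x_0,r)$.
By \eqref{eq:line}, $\norm{\partial_vF}\le2M/r+Lr/2$ on $B$ for all $v\in V$. So $F$ is Lipschitz continuous on $B$ by Lemma~\ref{lem:chain}.

Let $v,w\in V$ and $x\in B$, and put $a(t)\coloneqq t^{-2}\Delta_{tv}\Delta_{tw}F(x)$.
From $\Delta_{2h}=2\Delta_h+\Delta_h^2$ we get
\[
\Delta_{2tv}\Delta_{2tw}-4\Delta_{tv}\Delta_{tw}=2\Delta_{tv}\Delta_{tw}^2+\Delta_{2tw}\Delta_{tv}^2 ,
\]
and so $\norm{a(2t)-a(t)}\le3L/2$ by \eqref{eq:line}.
Since $\norm{a(t)}\le16M/r^2$ for $r/2<t\le r$, repeated doubling gives
\[
\norm{a(t)}\le\frac{16M}{r^2}+\frac{3L}2\log_2\frac rt\qquad(0<t\le r).
\]
Put $G\coloneqq t^{-1}\Delta_{tv}F$. By \eqref{eq:line}, $\norm{\partial_wG(x)-a(t)}\le L$.
Lemma~\ref{lem:chain} now shows that $G$ is $C\log(1/t)$-Lipschitz continuous on $B$, with $C$ independent of $t$ and $v$.
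We also have $\norm{G-\partial_vF}\le Lt/2$ everywhere.
Taking $t=\norm{x-y}$ for distinct $x,y\in B(x_0,r/2)$, we obtain
\begin{equation}\label{eq:loglip}
\norm{\partial_vF(x)-\partial_vF(y)}\le Lt+Ct\log(1/t)\qquad\forall v\in V .
\end{equation}

\paragraph{(2) Constructing the derivative.}
Since $x_0$ was arbitrary, each $\partial_vF$ is continuous on $X$.
Hence $F$ is $C^1$ on every translate of a subspace spanned by finitely many elements of $V$.
In particular, $h\mapsto\partial_hF(x)$ is linear on the span of $V$. It is bounded because $F$ is locally Lipschitz continuous, so it extends to a bounded linear operator $A(x)\colon X\to Y$.
By \eqref{eq:norming} and \eqref{eq:loglip}, $A$ has the local modulus of continuity stated in $(ii)$.
Finally,
\[
F(x+h)-F(x)=\int_0^1A(x+\theta h)h\,d\theta
\]
for $h$ in the span of $V$, and then for all $h$ by continuity. Therefore $A$ is the Fr\'echet derivative of $F$.

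\paragraph{(3) A counterexample when $V$ is not norming.}
Put $r_n=4^{-n}$ for $n\ge1$, and choose $\xi_n\in X^*$ with $\norm{\xi_n}=1$ and $\abs{\xi_n(v)}\le r_n$ for all $v\in V$.
Let $\psi\colon\R\to[0,1]$ be smooth, vanish outside $(1/2,3/2)$ and satisfy $\psi(1)=1$. Let $\Psi(t)=\int_0^t\psi$.
By uniform convergence, $f(x)\coloneqq\sum_nr_n^2\Psi(\xi_n(x)/r_n)$ is $C^1$, with
\[
f'(x)=\sum_nr_n\,\psi\big(\xi_n(x)/r_n\big)\,\xi_n .
\]
The second derivative of the $n$-th term in a direction $v\in V$ has norm at most $r_n\norm{\psi''}_\infty$.
By Lemma~\ref{lem:line} and summation, the derivative of a positive multiple of $f$ satisfies \eqref{eq:HF} along $V$.

Choose $x_n$ with $\xi_n(x_n)=r_n$ and $\norm{x_n}\le2r_n$. The terms of $f'$ with index $k<n$ vanish at $\pm x_n$, and $f'(0)=0$. Hence
\[
\norm{f'(x_n)+f'(-x_n)-2f'(0)}\ge r_n-2\sum_{k>n}r_k=\frac{r_n}3\ge\frac{\norm{x_n}}6 .
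\]
Since $x_n\to0$, the map $f'$ is not Fr\'echet differentiable at $0$.
\end{proof}

\section{Final remarks}

The count in Theorem~\ref{thm:main}$(i)$ depends on $F$ being a gradient.
Given fewer than $d(d+1)/2$ directions, some nonzero quadratic form $q$ vanishes on all of them.
As in Lemma~\ref{lem:reduction}, a small multiple of $\chi(x)q(x)\log\norm{x}$ then satisfies \eqref{eq:HF} along these directions, although its derivative is not Lipschitz continuous.
General maps therefore need at least about three times as many directions as gradients do.

We leave two points open.
For $m$ of order $d^2$ above the threshold in Theorem~\ref{thm:main}$(ii)$, our results place $K(d,m)$ between constant multiples of $d/\log d$ and $d$, and we do not know its exact order.
Also, the proof of Lemma~\ref{lem:reduction} uses mollification, so it does not tell us whether $\kappa(V)<\infty$ forces a Lipschitz continuous Hessian in an infinite-dimensional Hilbert space.

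\end{document}
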